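# Depth and Universality of the Implicit Bias of Gradient Flow on Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected linear networks are a standard model for studying which of many interpolating solutions gradient flow selects. For regression with one output, the known answers cover two layers or special initializations, and they resemble the min-norm solution. We determine what a deep network can select when its initialization is arbitrary, subject only to a zero initial predictor. Firstly, we show that four layers are universal: given finitely many tasks in general position and any least-squares solution of each, a single initialization leads gradient flow arbitrarily close to the chosen solution on every task. Secondly, we show that three layers are not universal at any width, even for five one-sample tasks in the plane. Finally, we show that with six layers, initialization alone approximates every learning rule that respects the symmetries of gradient flow, with high probability under any distribution of tasks of rank at least two.

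## 1 Introduction

An overparametrized model can fit its data in many ways, so its predictions on new inputs depend on which fit the training algorithm selects. This selection, called implicit bias, is a leading explanation of generalization in deep learning (Vardi, 2023). Fully connected linear networks are among the simplest models in which it depends on the initialization.

For regression with one output, the known biases of these networks are Euclidean. Two-layer networks select the min-norm solution or a correction of it (Min et al., 2021; Azulay et al., 2021). Deep networks select the min-norm solution from suitable small or structured initializations (Yun et al., 2021; Gruber and Avron, 2024). Other biases, such as sparsity, have been obtained by changing the architecture (Woodworth et al., 2020; Warmuth et al., 2021). These results leave a basic problem open: *which implicit biases can a deep fully connected linear network have, as its initialization varies?*

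This paper shows that from depth four on, it can have any bias on finitely many generic tasks. Our starting point is the analysis of Min et al. (2021). They observe that the conserved *imbalance* between two layers, together with their product, controls the size of each layer. A positive *margin* therefore gives exponential convergence whatever the imbalance. They also split the trained predictor into the min-norm solution and a term carried by weights that the data cannot move, and they give conditions under which that term is small. We use the same quantities as design variables, and make the other layers write a chosen vector into that term.

Our contributions are as follows.

1. In Section 3, we show that four layers of width $n+2k+4$ realize any choice of solutions on $k$ generic tasks in $\mathbb R^n$, to any accuracy.
2. In the same section, we prove an obstruction for three layers of any width. Four is therefore the exact threshold for initializations with zero initial predictor.
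3. In Section 4, we show that six layers approximate an entire learning rule, such as the sparsest solution, on new tasks drawn from a given distribution.

### 1.1 Other Related Work

**Implicit Bias of Linear Networks.** Azulay et al. (2021) find the regularizer of a single hidden neuron, and Kunin et al. (2024) solve further imbalanced models. Warmuth et al. (2021) prove a constraint valid for every two-layer initialization: the predictors trained on the same $N$ inputs with different labels span at most $2N+1$ dimensions. They note that their technique stops at two layers. Table 1 places our results next to these.

| Depth | Initialization | Implicit bias | Source |
|---|---|---|---|
| 2 | orthogonality conditions, or wide and random | min-norm, or close to it | Min et al. (2021) |
| 2 | arbitrary | rank constraint | Warmuth et al. (2021) |
| any | vanishing, with conditions | min-norm | Yun et al. (2021) |
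| $\le3$ | any with zero predictor | **not universal** | Theorem 6 |
| $\ge4$ | designed, zero predictor | **any, on finite generic families** | Theorem 5 |
| $\ge6$ | designed, zero predictor | **any admissible rule** | Theorem 11 |

*Table 1: Implicit bias of fully connected linear networks.*

**Imbalance and Convergence.** Conservation of the imbalance appears in Arora et al. (2018) and Du et al. (2018). Min et al. (2023), Zhang and Peyré (2026) and Al Mamun et al. (2027) use it to obtain convergence rates. We ask instead which limits are attainable.

**Universality of Gradient-Based Learning.** Finn and Levine (2018) approximate learning algorithms by one gradient step on a sufficiently deep ReLU network. Abbe and Sandon (2020) emulate algorithms by designing a nonlinear architecture together with its initialization. The idea of programming an algorithm into the weights comes from these works. Here the network is linear and fully connected, its depth is an absolute constant, and all weights are trained at the same rate until convergence.

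### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $A^\dagger$ for the pseudoinverse, and $\mathbf 1$ for the all-ones vector. A dot denotes $d/dt$, and a prime denotes a derivative in a changed time variable. Constants $c,C>0$ may change from line to line.

## 2 Problem Setup

A *task* is a pair $(X,y)\in\mathbb R^{N\times n}\times\mathbb R^N$, with $n\ge2$. We set
$$\mathcal L(\theta)=\tfrac12|y-X\theta|^2,\qquad g(\theta)=X^T(y-X\theta),\qquad H=X^TX,\qquad g_0=X^Ty .$$
The min-norm solution is $\hat\theta=X^\dagger y$. A fully connected linear network of depth $L$ has predictor $\theta=(W_L\cdots W_1)^T$ and is trained by the gradient flow
$$\dot W_l=-\partial\mathcal L/\partial W_l,\qquad l=1,\dots,L.\tag{1}$$
The imbalances $W_lW_l^T-W_{l+1}^TW_{l+1}$ are constant along (1). An initialization is *centered* if $\theta(0)=0$. The same initialization is always used for all tasks under consideration.

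Tasks $(X_i,y_i)$, $i=1,\dots,k$, are in *general position* if the vectors $g_i=X_i^Ty_i$ are nonzero and span distinct lines. Depth $L$ is *universal* if the following holds for every such family, all minimizers $\theta_i^*$ of the respective losses, and every $\varepsilon>0$. Some centered initialization, of some width, gives $|\theta(\infty)-\theta_i^*|<\varepsilon$ on task $i$ for every $i$.

### 2.1 Reparametrization by Imbalance

It is convenient to allow a different learning rate for each weight. For a polynomial map $\theta(z)$ with Jacobian $J$ and a diagonal matrix $\Lambda\succeq0$, consider
$$\dot z=\Lambda J^Tg,\qquad\text{so that}\qquad \dot\theta=Kg,\quad K=J\Lambda J^T.\tag{2}$$
We call this flow *regular* if it converges to a point where $g=0$ and $K\succ0$. The following standard fact is proved in Appendix A.

**Lemma 1 (Stability).** *Among tasks with a given rank of $X$, the triples (initial point, $\Lambda$, task) with a regular flow form an open set. On this set, convergence is exponential and the limit is continuous.*

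Rescaling a hidden unit changes the imbalance and preserves the product. It is well known that this amounts to changing learning rates, and we apply it unit by unit.

Give each unit $i$ an integer *level* $n_i$ and a constant $c_i>0$, with $n_i=0$ and $c_i=1$ at the inputs and the output. Require $n_j-n_i\le2$ for every weight from $j$ to $i$, and call the weight *active* if equality holds. The *reduced flow* is (2) with rate $c_j/c_i$ on active weights and rate zero on all others.

**Lemma 2 (Freezing).** *Let $\mathcal D$ be a compact set of tasks on which the rank is locally constant. Suppose the reduced flow from a centered initialization is regular on $\mathcal D$. Then for every $\varepsilon>0$ there is a centered initialization from which (1) is regular on $\mathcal D$, with limiting predictor within $\varepsilon$ of the reduced one. The same holds after adding layers of width $n$ or enlarging widths.*

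*Proof.* Put $\sigma_i=\sqrt{c_i}\,M^{n_i}$ and write each weight as $W_{ij}=(\sigma_i/\sigma_j)\bar W_{ij}$. The weights $W$ and $\bar W$ have the same product. By the chain rule, (1) is the flow (2) for $\bar W$ with rates $(c_j/c_i)M^{2(n_j-n_i)}$. A change of time divides all rates by $M^4$. They then tend to the reduced rates as $M\to\infty$, so Lemma 1 and compactness give the claim.

To add depth, first prepend identity layers at level $0$. To add width, append units whose weights are all zero, and which therefore stay zero. ∎

## 3 Implicit Bias on Finitely Many Tasks

Both of our constructions end with one fast neuron fitting the data. We analyze that neuron first.

### 3.1 Warm-up: Single-Neuron Dynamics

Fix $\Theta\in\mathbb R^n$ and an injective $F\in\mathbb R^{h\times n}$. Train $m\in\mathbb R^h$ and $b\in\mathbb R$ in
$$\theta=\Theta+bF^Tm,\qquad \dot m=bFg,\qquad \dot b=\langle m,Fg\rangle,\tag{3}$$
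where $g=g(\theta)$. We define the *margin* as
$$\mathcal E=\mathcal L(\Theta)-\mathcal L(\theta)=b\langle m,Fg\rangle+\tfrac12b^2|XF^Tm|^2.\tag{4}$$
Let $m_1$ be the orthogonal projection of $m$ onto the range of $FX^T$, and put
$$m_2=m-m_1,\qquad D=|m_1|^2-b^2,\qquad \hat m=(XF^T)^\dagger(y-X\Theta).$$
The next proposition is the argument of Min et al. (2021), specialized to one neuron.

**Proposition 3.** *If $\mathcal E>0$ and $b>0$ initially, then (3) is regular and $\theta(\infty)$ equals*
$$\Omega(\Theta,F,m,b):=\Theta+F^T\hat m+\left(\frac{-D+\sqrt{D^2+4|\hat m|^2}}{2}\right)^{1/2}F^Tm_2 .\tag{5}$$

*Proof.* Since $Fg$ lies in the range of $FX^T$, both $m_2$ and $D$ are conserved. From $b^2(b^2+D)=|bm_1|^2$ we get
$$b^2=\tfrac12\Big(-D+\sqrt{D^2+4|bm_1|^2}\Big).\tag{6}$$
The margin does not decrease, and convexity gives $\mathcal E\le|Fg(\Theta)|\,|bm_1|$. By (6), $b$ stays above a positive constant. Since $K\succeq b^2F^TF$, the gradient $g$ decays exponentially.

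The matrix $XF^T$ is injective on the range of $FX^T$, so $bm_1\to\hat m$. By (6), $b$ converges, hence so does $m_1$, and (5) follows. ∎

Formula (5) is defined at every state, including $b=0$. It is continuous in the state and the task as long as $F$ is injective and the rank of $X$ is fixed.

**Corollary 4.** *Let $\theta=\Theta(z)+bF(z)^Tm$ be polynomial, where $z$ has fixed rates and $(m,b)$ have rate $s$. Take a compact set of states and tasks, with locally constant rank, on which $F$ is injective, $b>0$ and $\mathcal E>0$. For large $s$ the flow from this set is regular, and $\theta(\infty)\to\Omega$ uniformly as $s\to\infty$.*

*Proof.* Divide all rates by $s$, and apply Proposition 3 and Lemma 1. ∎

### 3.2 Main Results

**Theorem 5 (Four layers suffice).** *Take $k$ tasks in general position, minimizers $\theta_1^*,\dots,\theta_k^*$, and $\varepsilon>0$. Every network with $L\ge4$ and hidden widths at least $n+2k+4$ has a centered initialization from which (1) converges exponentially on each task $i$, with $|\theta(\infty)-\theta_i^*|<\varepsilon$.*

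By Lemma 1, the same accuracy holds on an open neighborhood of this initialization.

For the converse, let $x_1,\dots,x_5$ be unit vectors forming a regular pentagon in the first two coordinates of $\mathbb R^n$. Let $x_j^\perp$ be the rotation of $x_j$ by $90^\circ$ in that plane. The five one-sample tasks $(x_j^T,1)$ are in general position.

**Theorem 6 (Three layers do not suffice).** *For $L\le3$, any widths and any centered initialization, there is a $j$ such that on task $(x_j^T,1)$,*
$$|\langle\theta(t),x_j^\perp\rangle|\le4/\sin18^\circ<13\qquad\text{for all }t\ge0.$$

In particular, the five minimizers $x_j+14x_j^\perp$ cannot all be approached within distance one. Hence **depth $L$ is universal if and only if $L\ge4$.**

### 3.3 Proof of the Main Results

The lemmas of this subsection are proved in Appendix B.

**The construction.** The states of (3) with $b=0$ and $m\perp Fg$ are saddles. We let the features move slowly while a fast neuron waits at these saddles. The motion drags $m$ along and changes the last term of (5). We then tune the initialization so that, on task $i$, the neuron leaves the saddles at time $i$. Trajectories that follow unstable equilibria in this way are known as canards (Benoît et al., 1981).

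Scaling a task only changes time, so assume $|g_i|=1$. With $h=n+2k+3$ and a fixed diagonal $S$, consider
$$\theta=\Theta+bU^Tm,\qquad\Theta=\kappa U^TSv,\qquad U\in\mathbb R^{h\times n}.$$
Give $z=(U,v)$ rate $1/\kappa$ and $(m,b)$ rate $s$. Writing $q=Ug$, the flow is
$$\dot U=(Sv+bm/\kappa)g^T,\qquad\dot v=Sq,\qquad\dot m=sbq,\qquad\dot b=s\langle m,q\rangle.\tag{7}$$
This is the reduced flow of a four-layer network of width at most $h+1$:

- Layer 1 computes $Ux$, at level $-2$ with $c=\kappa$.
- Layer 2 computes $\kappa SUx$ at level $0$, and $m^TUx$ at level $-4$ with $c=\kappa/s$.
- Layer 3 copies these to level $2$, with $c=1/\kappa$ and $c=s$ respectively.
- Layer 4 has weights $(v,b)$.

Put $d_i=(\theta_i^*-\hat\theta_i)/|\hat\theta_i|^{1/2}\in\ker X_i$. Since $\sinh(jt)/\sinh t$ is a polynomial of degree $j-1$ in $\cosh t$, we can write
$$A(t):=\sinh t\,(\cosh t-1)^k=\sum_{j=1}^{k+1}A_j\sinh(jt),$$
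$$\Gamma(t):=\sinh t\,(\cosh t-1)P(\cosh t)=\sum_{j=1}^{k+1}\Gamma_j\sinh(jt).$$
Here $P$ is the $\mathbb R^n$-valued polynomial of degree less than $k$ determined by
$$\int_0^i\dot A(t)\Gamma(t)\,dt=-d_i,\qquad i=1,\dots,k.\tag{8}$$
This square linear system is invertible. Indeed, $\dot A>0$ for $t>0$, so for a homogeneous solution each coordinate of $P(\cosh t)$ vanishes somewhere in each of the $k$ intervals $(i-1,i)$.

For a small $\nu>0$, define $S,U_0,v_0,m_0$ by the following table.

| Group | Units | Entry of $S$ | Rows of $U_0$ | $v_0$ | $m_0$ |
|---|---|---|---|---|---|
| I | $n+1$ units | $0$ | $I_n$ and $\nu^2\ell^T$ | $0$ | $0$ |
| II | $j=1,\dots,k+1$ | $j$ | $0$ | $\nu$ | $\nu^{-4}A_j$ |
| III | $j=1,\dots,k+1$ | $j$ | $\nu^2\Gamma_j^T$ | $\nu$ | $0$ |

The matrices $g_ig_i^T$ are distinct. Hence for generic $\ell\in\mathbb R^n$ the numbers $\omega_i=|U_0g_i|$ are distinct, for every $\nu>0$. We start from $U_0$, $v_0$ and $b=0$, with $m(0)$ close to $m_0$. This is centered because $U_0^TSv_0=\nu^3\dot\Gamma(0)=0$.

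Let $\bar z=(\bar U,\bar v)$ solve the first two equations of (7) with $b\equiv0$, and let $\bar\Theta,\bar q$ be the corresponding quantities. Define $\bar m$ by
$$\dot{\bar m}=-\langle\bar m,\dot{\bar q}\rangle\,\bar q/|\bar q|^2,\qquad\bar m(0)=m_0.\tag{9}$$
Then $\bar m\perp\bar q$ at all times, and $|\bar m|$ is constant.

**Lemma 7 (Slow motion).** *One can choose $\nu$ and $\kappa$ so that on each task $i$, $\bar U$ is injective and $|\bar q|\ge\frac12$ on $[0,k+1]$, and*
$$|\Omega(\bar\Theta(i),\bar U(i),\bar m(i),0)-\theta_i^*|<\varepsilon.$$

Fix these values. For $\beta>0$, let $t_e$ be the first time at which the margin of (7) equals $\beta$.

**Lemma 8 (Waiting).** *There is a $C$ such that the following holds for all small $\beta$ and all $s\ge1/\beta$. If $m(0)$ is supported on group II and $|m(0)-m_0|\le\sqrt\beta$, then for $t\le\min\{t_e,k+1\}$,*
$$|z-\bar z|+|m-\bar m|+|b|\le C\sqrt\beta,\qquad\dot{\mathcal E}\ge s\mathcal E/C-C/s.$$

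**Lemma 9 (Steering).** *Fix a small $\beta$. For large $s$ there is a continuous map $\alpha\mapsto m(0)$, from $[-1,1]^k$ to the vectors allowed in Lemma 8, with the following property. If $\alpha_i=\pm1$, then on task $i$ we have $t_e<1$ and $\pm b(t_e)>0$.*

We also use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $[-1,1]^k\to\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is nonpositive on the face $\alpha_i=-1$ and nonnegative on the face $\alpha_i=1$.

*Proof of Theorem 5.* On task $i$, define
$$f_i(\alpha)=\operatorname{sign}(b(t_e))\,(k+1-t_e)\quad\text{if }t_e\le k+1,\qquad f_i(\alpha)=0\quad\text{otherwise}.$$
If $t_e\le k+1$, then $b(t_e)\ne0$ by (4), and $\dot{\mathcal E}(t_e)>0$ for large $s$ by Lemma 8. Hence $f_i$ is continuous. By Lemma 9, $\pm f_i>k$ on the face $\alpha_i=\pm1$. The Poincaré–Miranda theorem gives one $\alpha$ with $f_i(\alpha)=k+1-i$ for all $i$.

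For this initialization, on task $i$ at time $i$, we have $\mathcal E=\beta$ and $b>0$, and the state is within $C\sqrt\beta$ of $(\bar z(i),\bar m(i),0)$. These conditions define a compact set independent of $s$. By Lemma 7 and continuity, for small $\beta$ the matrix $U$ is injective and $|\Omega-\theta_i^*|<\varepsilon$ on this set. Fix such a $\beta$ and take $s$ large. Corollary 4 proves the claim for (7), and Lemma 2 transfers it to (1). ∎

**The obstruction.** With three layers, the eigenvectors of the last imbalance split the dynamics into scalar equations of the following type.

**Lemma 10.** *If $w''=Vw$ on $[0,\rho]$, with $V\ge0$ continuous and nondecreasing, then*
$$|w(\rho)|\int_0^\rho V|w|\le2\big(w(\rho)w'(\rho)-w(0)w'(0)\big).$$

*Proof of Theorem 6.* Only the first two columns of $W_1$ matter, so assume $n=2$. Put $a=\sin18^\circ$. Let $L=3$, and write $W=W_2$ and $v=W_3^T$.

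On a task $(x^T,1)$, set $u=W_1x$, $p=W_1x^\perp$ and $f=\langle\theta,x\rangle$. The vector $p$ is constant, and $f$ increases from $0$ and stays below $1$. In the time $d\rho=(1-f)\,dt$,
$$u'=W^Tv,\quad W'=vu^T,\quad v'=Wu,\quad f=\langle v,v'\rangle,\quad f'=|u'|^2+|u|^2|v|^2+|v'|^2.$$
In particular, $(|u|^2)'=(|v|^2)'=2f\ge0$.

The imbalance $WW^T-vv^T$ is conserved and does not depend on the task. Use an orthonormal eigenbasis of it, with eigenvalues $\lambda_i$, oriented so that $v_i(0)\ge0$. Then
$$v_i''=V_iv_i,\qquad V_i=\lambda_i+|v|^2+|u|^2.$$
Each $V_i$ is nondecreasing, and $V_i\ge|u|^2$ because $\lambda_i\ge-|v|^2$. Let $\phi_i\in\mathbb R^2$ be the rows of $W(0)W_1(0)$ in this basis. If $v_i'(0)=\langle\phi_i,x\rangle\ge0$, then $v_i'$ never decreases. Therefore, at all times,
$$|v'|^2\ge\sum_i\max\{\langle\phi_i,x\rangle,0\}^2.\tag{10}$$

We now choose the task. The five lines $\mathbb Rx_j$ are $36^\circ$ apart, so at least four of the $x_j$ satisfy $|W_1(0)x_j|\ge a\|W_1(0)\|$. Every direction in the plane is within $72^\circ$ of one of these four, and $\cos72^\circ=a$. For one of them, the right side of (10) is thus at least $\frac14a^2\sum_i|\phi_i|^2$. For that task, at all times,
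$$|p|\le|u|/a,\qquad|W(0)p|\le2|v'|/a.$$

Since $\theta(0)=0$,
$$\langle\theta(\rho),x^\perp\rangle=\langle v(\rho)-v(0),W(0)p\rangle+\sum_iv_i(\rho)\int_0^\rho v_i\langle u,p\rangle.$$
The first term has absolute value at most $\frac2a\int_0^\rho|v'|^2\le\frac2a$. In the second, $|\langle u,p\rangle|\le V_i/a$, so Lemma 10 bounds it by $\frac2af(\rho)\le\frac2a$.

For $L=2$ we have $v'=u$, $f'\ge|u|^2$, and $|u|$ is nondecreasing. Each of the four tasks then gives $|\langle\theta,x^\perp\rangle|\le\int|u||p|\le1/a$. For $L=1$ the component is zero. ∎

## 4 Implicit Bias on Distributions of Tasks

Theorem 5 tunes the initialization to a finite list of tasks. We now ask for an initialization that implements a learning rule on tasks that are not known in advance.

### 4.1 Admissible Learning Rules

A Borel map $\mathcal A$ from tasks to $\mathbb R^n$ is *admissible* if:

1. $\mathcal A(X,y)$ minimizes $\mathcal L$;
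2. $\mathcal A(X,y)=0$ when $g_0=0$;
3. $\mathcal A$ depends only on the pair $(H,g_0)$ up to a common positive factor.

The last two properties hold for the limit of (1) from any centered initialization. The next theorem shows that, up to approximation, there is no further constraint.

**Theorem 11 (Six layers approximate every rule).** *Let $\mathbb P$ be a Borel probability measure on tasks with $\operatorname{rank}X\ge2$, let $\mathcal A$ be admissible, and let $\varepsilon,\delta>0$. For every $L\ge6$ and all large enough widths, there is a centered initialization such that, with $\mathbb P$-probability at least $1-\delta$, the flow (1) converges exponentially and $|\theta(\infty)-\mathcal A(X,y)|<\varepsilon$.*

Examples include the least-squares solution of smallest $\ell_1$ norm and the sparsest least-squares solution, with ties broken by a Borel function of the solution set.

### 4.2 Six-Layer Linear Network

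The slow layers will identify the task and build features for which $\mathcal A$ is the min-norm solution. For $g_0\ne0$ we have $\langle\mathcal A,g_0\rangle=|X\mathcal A|^2>0$, and we set
$$\chi=\frac{|\mathcal A|^2}{\langle\mathcal A,g_0\rangle}\,g_0,\qquad F_*=I+\frac{(\mathcal A-\chi)\chi^T}{|\chi|^2}.$$
This is a secant update in product form, as in quasi-Newton methods (Brodlie et al., 1973). One checks that $F_*\chi=\mathcal A=F_*^T\mathcal A$ and $\det F_*=|\mathcal A|^2/|\chi|^2>0$. Since $\chi$ lies in the range of $X^T$, it follows that $(XF_*^T)^\dagger y=\mathcal A$, and
$$\Omega(0,F_*,0,0)=\mathcal A.\tag{11}$$

Consider $\theta=\Theta+bF^Tm$ with
$$\Theta=Gw+\kappa\big(B^Tv_1+\langle v_1,S_1u_1\rangle\ell\big)+\kappa^2\langle\mathbf 1,v_1\rangle\langle v_2,S_2u_2\rangle\ell+\kappa^3\langle p,Qu_2\rangle\ell+\kappa^4F^Tp.$$
The matrices $G,B,Q$, the diagonal matrices $S_1,S_2$ and the vector $\ell$ are fixed. The rates of $w$, $(u_1,v_1)$, $(u_2,v_2)$, $p$, $F$ and $(m,b)$ are $1,\kappa^{-1},\kappa^{-2},\kappa^{-3},\kappa^{-4}$ and $s$.

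With $u=(u_1,u_2)$, this is the reduced flow of the following network, whose sixth layer has weights $(w,v_1,p,b)$.

| Layer | Units, with levels in brackets |
|---|---|
| 1 | $Fx$ $[-2]$; $x$ $[0]$; $\ell^Tx$ $[1]$ |
| 2 | $u\ell^Tx$ $[-1]$; $x$ $[0]$; $Fx$ $[1]$ |
| 3 | $m^TFx$ $[-1]$; $x,\ Fx,\ u\ell^Tx$ $[0]$; $S_2u_2\ell^Tx$ $[1]$ |
| 4 | $v_2^TS_2u_2\ell^Tx$ $[-1]$; $x,\ Fx,\ u\ell^Tx,\ m^TFx$ $[0]$ |
| 5 | the coefficients of $w,v_1,p,b$ in $\theta^Tx$ $[2]$ |

The active weights are exactly $F,u,m,v_2$ and the last layer. The rates of the first four are set by the constants of their target units, and those of the last layer by the constants of its source units.

We start with $w,u,p,m$ equal to zero, $F=I$, $v_2=\mathbf 1$ and $B^Tv_1=0$, which is centered. When $m=0$ and $b=0$, the vector field is polynomial in $\kappa$. We call its value at $\kappa=0$ the *limit system*.

In the limit system, $\theta=Gw$ and $w=G^T\gamma$, where $\gamma=\int_0^tg$. If $\langle\ell,g_0\rangle\ne0$, we can use $\tau=|\langle\ell,\gamma\rangle|$ as time near $t=0$. The equations and the initial point are invariant under $(\ell,u)\mapsto(-\ell,-u)$, so we may take $\langle\ell,g_0\rangle>0$. Then
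$$u_1'=S_1v_1,\quad v_1'=S_1u_1+B\gamma',\quad u_2'=\xi'S_2v_2,\quad v_2'=\xi'S_2u_2,\quad p'=Qu_2,\quad F'=p\gamma'^T,$$
where $\xi=\int_0^\tau\langle\mathbf 1,v_1\rangle$. Solving the first four equations gives
$$\xi(\tau)=\psi(\tau)+\int_0^\tau\langle\varphi(\sigma),\gamma(\tau-\sigma)\rangle\,d\sigma,\qquad p'=\Psi(\xi),\qquad F'=p\gamma'^T,\tag{12}$$
with
$$\psi(\tau)=\int_0^\tau\langle\mathbf 1,\cosh(S_1\sigma)v_1(0)\rangle\,d\sigma,\qquad\varphi(\sigma)=B^T\cosh(S_1\sigma)\mathbf 1,\qquad\Psi(\xi)=Q\sinh(S_2\xi)\mathbf 1.$$
The network thus applies a linear filter followed by a static nonlinearity, a classical approximation scheme (Boyd and Chua, 1985). The next two lemmas are proved in Appendix C.

**Lemma 12 (Identification).** *There are an invertible $G$, a vector $\ell$, and a Borel set $\mathcal G$ containing $\mathbb P$-almost every task with $g_0\ne0$, with two properties. On $\mathcal G$ we have $\langle\ell,g_0\rangle\ne0$. Two tasks in $\mathcal G$ whose curves $\gamma(\tau)$ agree near $0$ have positively proportional pairs $(H,g_0)$.*

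**Lemma 13 (Programming).** *Let $\mathcal D\subset\mathcal G$ be compact, with $\mathcal A$ continuous on $\mathcal D$. For every $r>0$ and all small $t_1>0$, there is a $C_0$ with the following property. For every $t_0\in(0,t_1)$, one can choose $S_1,S_2,B,Q,v_1(0)$ with $B^Tv_1(0)=0$ so that, in the limit system and on all of $\mathcal D$,*
$$\|F\|\le C_0\ \text{ on }[0,t_1],\qquad\|F-F_*\|<r\ \text{ on }[t_0,t_1].$$

*Proof of Theorem 11.* Tasks with $g_0=0$ are stationary and satisfy the claim. By Lusin's theorem, there is a compact $\mathcal D\subset\mathcal G$ on which $\mathcal A$ and the rank are continuous, and which contains the remaining tasks up to probability $\delta$.

By (11) and compactness, there are $r,c>0$ with the following property on $\mathcal D$. Whenever $|\Theta|$, $\|F-F_*\|$, $|m|$ and $|b|$ are at most $r$, the matrix $F$ is invertible, $|\Omega-\mathcal A|<\varepsilon$, and $q=Fg$ satisfies $|q|\ge c$.

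Choose $t_1$ small enough for Lemma 13 and so that $|Gw|<r$ on $[0,t_1]$ in the limit system. Put $T=ct_1/16$. By Lemma 13, for a small $t_0\le t_1/2$ we can arrange
$$|\Theta|<r\ \text{ on }[0,t_1],\qquad\|F-F_*\|<r\ \text{ on }[t_0,t_1],\qquad\int_0^{t_0}|q|<T/2.\tag{13}$$
These strict inequalities persist for a small $\kappa>0$, which we fix.

Now start the fast neuron at $m=0$ and $b=e^{-sT}$. Its imbalance gives $b^2=|m|^2+e^{-2sT}$. Let $t_e$ be the first time at which $b=\beta$, for a small $\beta\le r$. Before $t_e$, the equations of the other variables are perturbed by $O(\beta^2)$, uniformly in $s$. By Grönwall's inequality, these variables stay bounded and (13) persists up to $\min\{t_e,t_1\}$.

Since $\dot b\le s|q|b$, we have $b\le e^{-sT/2}$ on $[0,t_0]$, so $t_e>t_0$ for large $s$. On $[t_0,\min\{t_e,t_1\}]$ we have $|\dot q|\le C(1+s\beta^2)$. Hence, for small $\beta$ and large $s$,
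$$\ddot b=s^2|q|^2b+s\langle m,\dot q\rangle\ge(cs/2)^2\,b.\tag{14}$$
If $t_e>t_1$, then (14), applied around the midpoint of $[t_0,t_1]$, gives
$$2\beta\ge b(t_0)+b(t_1)\ge2e^{-sT}\cosh(cst_1/8),$$
which is false for large $s$. So $t_0<t_e\le t_1$.

Multiply (14) by $\dot b$ and integrate from the minimizer of $b$ on $[t_0,t_e]$. This gives $\dot b(t_e)^2\ge(cs/2)^2(\beta^2-e^{-sT})$. By (4), $\mathcal E(t_e)\ge b\dot b/s\ge c\beta^2/4$ for large $s$.

The states at time $t_e$ therefore lie in a compact set, independent of $s$, on which Corollary 4 applies and $|\Omega-\mathcal A|<\varepsilon$. Take $s$ large and apply Lemma 2. ∎

## 5 Conclusion

We determined the depth at which a centered initialization can make the implicit bias of a fully connected linear network arbitrary. On finite families of tasks in general position, the threshold is exactly four. With six layers, every admissible rule can be approximated in probability. The Euclidean bias found in earlier work thus depends on the assumptions made there about initialization.

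Our initializations are very badly scaled, and we make no claim about random ones. The lower bound assumes $\theta(0)=0$, and Theorem 11 gives no bound on the width. It remains open whether Theorem 11 holds with fewer than six layers.

## Appendix A. Proof of Lemma 1

Let $z_*$ be the limit of a regular flow, and put $e=\sqrt{2(\mathcal L-\min\mathcal L)}$. On a small ball around $z_*$, and for nearby rates and tasks of the same rank,
$$K\succeq cI,\qquad\|\Lambda J^T\|\le C,\qquad ce\le|g|\le Ce.$$
Inside this ball, $e\dot e=-g^TKg\le-c^3e^2$ and $|\dot z|\le C^2e$. So $e$ decays exponentially, and the remaining length of a trajectory inside the ball is at most $C^2e/c^3$.

Given a smaller radius $r$, the reference trajectory satisfies $|z-z_*|+C^2e/c^3<r$ at some finite time. By continuous dependence, all nearby triples satisfy the same inequality at that time. Their trajectories then stay within $r$ of $z_*$ and converge exponentially, to points where $g=0$ and $K\succ0$. ∎

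## Appendix B. Proofs of Lemmas 7–10

*Proof of Lemma 7.* The equations for $\bar z$ and $\bar m$ extend smoothly to $\kappa=0$. It suffices to prove the claims there with strict inequalities. We drop the bars, and all estimates are uniform on $[0,k+1]$ as $\nu\to0$.

At $\kappa=0$ we have $g\equiv g_i$, so
$$q(t)=\cosh(St)U_0g_i+\sinh(St)v_0,\qquad U=U_0+(q-q(0))g_i^T.$$
The table in Section 3.3 gives
$$|q|^2=1+O(\nu^2),\quad\dot q=O(\nu),\quad U^TU=I+O(\nu),\quad U_0^Tq=g_i+\nu^3\Gamma+O(\nu^4).$$
Since $|m|=O(\nu^{-4})$, equation (9) gives $m-m_0=O(\nu^{-3})$. Hence $\langle m,\dot q\rangle=\nu^{-3}\dot A+O(\nu^{-2})$.

Let $\Pi_i=I-g_ig_i^T$. Then $U^Tq=\Pi_iU_0^Tq+|q|^2g_i$, and therefore
$$\frac d{dt}U^Tm=\langle m,\dot q\rangle\Big(g_i-\frac{U^Tq}{|q|^2}\Big)=-\frac{\langle m,\dot q\rangle}{|q|^2}\,\Pi_iU_0^Tq=-\dot A\,\Pi_i\Gamma+O(\nu).$$
We have $U_0^Tm_0=0$ and $d_i\perp g_i$. So (8) gives $U^Tm=d_i+O(\nu)$ at time $i$.

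Now evaluate (5) at this state. Since $X_iU^Tm=O(\nu)$ and $U^TU\to I$, we get $m_1=O(\nu)$. Thus $D\to0$ and $U^Tm_2\to d_i$. Also $U^T\hat m\to\hat\theta_i$ and $|\hat m|\to|\hat\theta_i|$. It follows that $\Omega\to\hat\theta_i+|\hat\theta_i|^{1/2}d_i=\theta_i^*$. ∎

*Proof of Lemma 8.* Choose $r>0$ so that $|q|\ge\frac14$ whenever $|z-\bar z|+|m-\bar m|+|b|\le r$. We work up to $\min\{t_e,k+1\}$ and for as long as this bound holds. All constants are independent of $s$ and $\beta$.

Put $\zeta=\langle m,q\rangle$ and $Z=b^2+\zeta^2$, so that $Z(0)=0$ and $\mathcal E(0)=0$. The margin is a polynomial that vanishes at $b=0$, so its gradient in $z$ is $O(|b|)$. Hence
$$\dot{\mathcal E}=s\zeta^2+sb^2|q|^2+O(|b|)\ge sZ/32-C/s.$$
By (4), $\mathcal E\le CZ$, which proves the second claim. Integrating and using $\mathcal E\le\beta$ and $1/s\le\beta$ gives
$$s\int_0^tZ\le C\beta.\tag{15}$$
Since $|\dot b|+|\dot\zeta|\le C(s\sqrt Z+1)$, we have $\dot Z\le CsZ+C/s$. So $Z\le C\beta$.

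The equation for $z$ differs from that for $\bar z$ by $O(|b|)$. Grönwall's inequality and (15) give
$$|z-\bar z|\le C\int_0^t|b|\le C\sqrt{\beta/s}.\tag{16}$$

It remains to bound $m-\bar m$. Let $\Pi(t)$ be the orthogonal projection onto $\bar q(t)^\perp$, so that (9) reads $\dot{\bar m}=\dot\Pi\bar m$. We have $|q-\bar q|\le C(|b|+|z-\bar z|)$, and hence $|m-\Pi m|\le C\sqrt\beta$. Moreover,
$$\frac d{dt}(\Pi m)=\dot\Pi(\Pi m)+\dot\Pi(m-\Pi m)+sb\,\Pi(q-\bar q).$$
By (15) and (16), the norms of the last two terms have integral $O(\sqrt\beta)$. Grönwall's inequality gives $|\Pi m-\bar m|\le C\sqrt\beta$. For small $\beta$, the bound $r$ is therefore never reached. ∎

*Proof of Lemma 9.* For $m(0)$ supported on group II, define the moments
$$\mu_l=\nu\sum_{j=1}^{k+1}m_j(0)\,j^{2l-1},\qquad l=1,\dots,k+1.$$
By Vandermonde's determinant, these are coordinates for $m(0)$. Since $A(t)=O(t^{2k+1})$, the vector $m_0$ has $\mu_1=\dots=\mu_k=0$. Call its last moment $a_{k+1}$.

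The $\omega_i$ are distinct, so for $\alpha\in[-1,1]^k$ the equations
$$\sum_{l=1}^{k+1}a_l\,\omega_i^{-2l}=\alpha_i,\qquad i=1,\dots,k,\tag{17}$$
determine $a_1,\dots,a_k$ as affine functions of $\alpha$. Define $m(0)$ by $\mu_l=a_ls^{2l-2k-2}$. Then $m(0)=m_0+O(s^{-2})$, as required.

Fix task $i$ and write $\omega=\omega_i$. All estimates below are uniform in $\alpha$.

*The forcing.* In the barred system, unit $j$ of group II satisfies $\dot{\bar U}_j=j\bar v_j\bar g$ and $\dot{\bar v}_j=j\langle\bar U_j,\bar g\rangle$, where $\bar g=g_i+O(t)$. Picard iteration gives $\bar U_j=\nu\sum_{l\ge1}j^{2l-1}I_l(t)$. The iterated integrals $I_l$ do not depend on $j$, and $I_l(t)=g_it^{2l-1}/(2l-1)!+O(t^{2l})$. Hence
$$\langle m(0),\bar q(t)\rangle=\sum_{l=1}^{k+1}\mu_l\frac{t^{2l-1}}{(2l-1)!}\,(1+O(t))+O(t^{2k+3}).$$
Introduce the fast time $\tau=st$ and
$$\sigma=s^{-2k-1},\qquad\eta=s^{-1/4},\qquad\tau_1=\omega^{-1}\big(2k+\tfrac12\big)\log s,$$
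so that $\sigma e^{\omega\tau_1}=s^{-1/2}$. For $\tau\le\tau_1$,
$$\langle m(0),\bar q\rangle=\sigma\big(\phi(\tau)+O(\eta)\big),\qquad\phi(\tau)=\sum_{l=1}^{k+1}\frac{a_l\tau^{2l-1}}{(2l-1)!}.$$
By (17), $\int_0^\infty e^{-\omega\tau}\phi(\tau)\,d\tau=\alpha_i$.

*The linear stage.* Work for $\tau\le\tau_1$, before $t_e$, and while $|b|\le\eta$. By Lemma 8 the state is bounded. From (7),
$$b'(\tau)=\langle m(0),q(\tau)\rangle+\int_0^\tau b(\rho)\langle q(\rho),q(\tau)\rangle\,d\rho.$$
Here $q=Ug(\Theta)-bUHU^Tm=U_0g_i+O(\eta)$. Also $U^Tm(0)=O(t)$, because $U_0^Tm(0)=0$. Together with the first inequality in (16), these facts give
$$b'=\sigma\phi+\omega^2\int_0^\tau b+e,\qquad|e|\le C\eta\Big(\sigma+|b|+\int_0^\tau|b|\Big).$$
Solving the linear part,
$$b(\tau)=\int_0^\tau\cosh\big(\omega(\tau-\rho)\big)\,(\sigma\phi+e)(\rho)\,d\rho.\tag{18}$$
Let $Y$ be the supremum of $e^{-\omega\tau}|b|/\sigma$ over the interval considered. Equation (18) gives $Y\le C+C\eta\tau_1(1+Y)$. As $\eta\tau_1\to0$, the quantity $Y$ is bounded. Thus $b$ and $b'$ are $O(s^{-1/2})$, and $\mathcal E=O(1/s)$. Neither stopping condition occurs before $\tau_1$. Formula (18) and its derivative then give
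$$b(\tau_1)=\tfrac12s^{-1/2}(\alpha_i+o(1)),\qquad b'(\tau_1)=\tfrac12\omega s^{-1/2}(\alpha_i+o(1)).$$

*The exit.* If $\alpha_i=\pm1$, then at $\tau_1$ we have $\pm b>0$, and $\mathcal E\ge bb'\ge c/s$ by (4). For large $s$, Lemma 8 gives $\dot{\mathcal E}\ge s\mathcal E/(2C)$ from then on. So $t_e=O(s^{-1}\log s)$. The margin stays positive, so $b$ keeps its sign. ∎

*Proof of Lemma 10.* The function $|w|$ is convex, and $(ww')'=w'^2+Vw^2$. Choose $a\in[0,\rho]$ so that $|w|\ge|w(\rho)|$ on $[0,a)$ and $|w|<|w(\rho)|$ on $(a,\rho)$. On the first interval,
$$|w(\rho)|\int_0^aV|w|\le\int_0^aVw^2\le[ww']_0^a.$$
If $a=\rho$ we are done. Otherwise, let $c\in[a,\rho)$ minimize $|w|$ on $[a,\rho]$.

If $c=a$, then $|w|$ is nondecreasing on $[a,\rho]$, and
$$|w(\rho)|\int_a^\rho V|w|=|w(\rho)|\big(|w'(\rho)|-|w'(a)|\big)\le[ww']_a^\rho.$$

If $c>a$, then $w(a)w'(a)\le0$. The identity $(w'^2)'=V(w^2)'$ and the monotonicity of $V$ give
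$$w'(a)^2-w'(c)^2\le V(c)\big(w(\rho)^2-w(c)^2\big)\le w'(\rho)^2-w'(c)^2.$$
Therefore
$$|w(\rho)|\int_a^\rho V|w|\le|w(\rho)|\big(|w'(a)|+|w'(\rho)|\big)\le2w(\rho)w'(\rho)\le2[ww']_a^\rho.$$
Adding the bounds on the two intervals proves the lemma. ∎

## Appendix C. Proofs of Lemmas 12 and 13

*Proof of Lemma 12.* In the limit system, $\dot w=f-Mw$ and $w(0)=0$, where $M=G^THG$ and $f=G^Tg_0$. Let $\mathcal G$ consist of the tasks of rank at least two for which $\langle\ell,g_0\rangle\ne0$ and $f,Mf,M^2f,\dots$ span a space of dimension $\operatorname{rank}X$.

Fix a task with $g_0\ne0$. The spanning condition says that some minor, polynomial in $G$, is nonzero. It holds for some $G$, because $XGG^TX^T$ can be any positive definite operator on the range of $X$, including one for which the projection of $y$ is a cyclic vector. Both conditions therefore hold for Lebesgue-almost every $(G,\ell)$. By Fubini's theorem, one pair with $G$ invertible works for $\mathbb P$-almost every task with $g_0\ne0$.

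For a task in $\mathcal G$ of rank $r\ge2$,
$$w(t)=\hat w-e(t),\qquad e(t)=\sum_{i=1}^re^{-\lambda_it}e_i,\qquad0<\lambda_1<\dots<\lambda_r.$$
The $e_i$ are nonzero orthogonal eigenvectors of $M$ with sum $\hat w$. Every initial arc of this curve spans the range of $M$.

Suppose a second task in $\mathcal G$, with data $(\tilde M,\tilde f)$, traces the same initial arc. Then $\tilde M$ and $M$ have the same range. Put $d=\tilde f-\tilde M\hat w$. The two velocities are parallel:
$$d+\tilde Me(t)=\mu(t)\,Me(t).\tag{19}$$
By analyticity, they are parallel for all $t\in\mathbb R$.

Letting $t\to+\infty$ shows that $d$ is a multiple of $e_1$. Letting $t\to-\infty$ shows that $e_r$ is an eigenvector of $\tilde M$. Take the inner product of (19) with $e_r$. Since $e_r\perp e_1$ and $\tilde M$ is symmetric, $\mu$ is constant. Letting $t\to+\infty$ again gives $d=0$. The vectors $e(t)$ span the common range, so $\tilde M=\mu M$ and $\tilde f=\mu f$, with $\mu>0$. ∎

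*Proof of Lemma 13.* The curve $\gamma(\tau)$ solves the equation $\gamma'=g/|\langle\ell,g\rangle|$ with $g=g(GG^T\gamma)$, which is analytic near $\gamma=0$. By compactness, there is an $R>0$ such that its power series converges uniformly on $\mathcal D\times[0,2R]$. Take $t_1$ with $\tau(t_1)\le R$ on $\mathcal D$.

*Step 1: available functions.* Use separate coordinates of $v_1$ for $\psi$ and $\varphi$, so that $B^Tv_1(0)=0$. Then $\psi$ and $\Psi$ can be any finite combinations of the functions $\sinh(j\,\cdot)$, and $\varphi$ can be any finite combination of the functions $\cosh(j\,\cdot)$.

By the Weierstrass theorem in the variable $\cosh$, these approximate uniformly any continuous $\varphi$ on $[0,R]$, any continuous $\psi$ on $[0,R]$ with $\psi(0)=0$, and any continuous odd $\Psi$ on a bounded interval. The solution $F$ of (12) depends continuously on these functions, uniformly on $\mathcal D$. It therefore suffices to construct continuous ones.

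*Step 2: the target.* Write $F_*=I+f\,\gamma'(0)^T$, where $f:\mathcal D\to\mathbb R^n$ is continuous. Let $\mathcal V\subset C(\mathcal D)$ be the closed span of the coordinates of $\gamma(\tau)$, $0\le\tau\le R$.

By Lemma 12 and admissibility, $f$ takes the same value on any two tasks that $\mathcal V$ does not separate. The functions $e^\lambda$, $\lambda\in\mathcal V$, span a unital algebra. The Stone–Weierstrass theorem gives $f_j\in\mathbb R^n$ and $\lambda_j\in\mathcal V$ with
$$\Big\|I+\sum_{j=1}^Mf_je^{\lambda_j}\gamma'(0)^T-F_*\Big\|<r/2\quad\text{on }\mathcal D.\tag{20}$$
Set $C_0=2+\sum_j|f_j|\sup e^{\lambda_j}\sup|\gamma'|$, which does not depend on $t_0$. Given $t_0$, choose a small $\Delta>0$ with $(2M+1)\Delta\le\tau(t_0)$ on $\mathcal D$.

*Step 3: the filter.* The functions $\int_0^\Delta\langle\phi(\tau),\gamma(\tau)\rangle\,d\tau$, with $\phi$ continuous and compactly supported in $(0,\Delta)$, are dense in $\mathcal V$. Indeed, a signed measure on $\mathcal D$ that annihilates them annihilates $\gamma(\tau)$ for $0<\tau<\Delta$. By analyticity it does so for all $\tau\le R$.

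Write $\varphi*\gamma$ for the integral in (12), and let $\eta\in(0,1)$. Choose $\varphi$ successively on the intervals $((i-1)\Delta,i\Delta)$, $i=1,\dots,2M$, so that
$$|(\varphi*\gamma)(i\Delta)-\lambda_{\lceil i/2\rceil}|<\eta\quad\text{on }\mathcal D.$$
This is possible because the earlier pieces contribute an element of $\mathcal V$, while the contribution of the new piece ranges over a dense subspace. For all small $\Delta'$, the inequality persists on $E_i=[i\Delta,i\Delta+\Delta']$.

*Step 4: the nonlinearity.* Let $a=1+\max_j\sup|\lambda_j|$. Choose an odd, continuous, compactly supported $\Psi$, bounded by $C/(\Delta\Delta')$, such that for $i=1,\dots,2M$,
$$\Psi(3ai+x)=\frac{(-1)^{i-1}}{\Delta\Delta'}\,f_{\lceil i/2\rceil}\,e^x\qquad\text{for }|x|\le a.$$
Choose a continuous $\psi$ with $\psi(0)=0$ and $\psi=3ai$ on $E_i$. Outside the $E_i$ and a transition set of length $\eta\Delta'$, make $\psi$ so large that $\xi$ lies beyond the support of $\Psi$.

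Across $E_i$, the vector $p$ changes by $(-1)^{i-1}f_je^{\lambda_j}/\Delta+O(\eta/\Delta)$, where $j=\lceil i/2\rceil$. Its total variation elsewhere is $O(\eta/\Delta)$. Hence, as $\eta,\Delta'\to0$,
$$p\to\sum_{j=1}^M\frac{f_je^{\lambda_j}}\Delta\,1_{[(2j-1)\Delta,\,2j\Delta]}\quad\text{in }L^1[0,R],\text{ uniformly on }\mathcal D.$$
Integrate $F'=p\gamma'^T$. For small $\eta$ and $\Delta'$, this gives $\|F\|\le C_0$ on $[0,R]$. For $\tau\ge2M\Delta$ it gives
$$F=I+\sum_{j=1}^Mf_je^{\lambda_j}\gamma'(0)^T+O(\Delta)+o(1).$$
Take $\Delta$ small, and then $\eta$ and $\Delta'$ small. Together with (20), this gives $\|F-F_*\|<r$ on $[t_0,t_1]$. ∎
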